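# EXACT RATES FOR EMPIRICAL SOLUTIONS OF CONVEX STOCHASTIC PROGRAMS WITH INDEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

We consider one-stage and multistage stochastic programs whose cost is jointly convex in the decision and the random element, and Lipschitz in the random element. The random element has $s$ independent components with finite means, and each marginal distribution is replaced by its empirical counterpart. For every such distribution and every sample size $N\ge2$ we determine the worst expected optimality gap of the empirical solution, up to universal constants and a factor $s$. It is a sum of explicit one-dimensional quantities, the second moduli of smoothness of the marginal Lorenz curves. No growth condition is needed, and the number of decision variables does not enter. Pareto marginals with index $\alpha>1$ give the order $N^{-(1-1/\alpha)}$, which is smaller than $N^{-1/2}$ whenever the variance is finite. The worst bias of the optimal value is found exactly. For one-stage programs that are also Lipschitz in the decision, the upper bound with the same exponent holds, up to a logarithm, for dependent multivariate Pareto distributions and the ordinary empirical measure.

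*Keywords:* convex stochastic programming, multistage problems, empirical estimates, optimality gap, convergence rate, heavy tails, Pareto distribution, Lorenz curve

*Classification:* 90C15

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with finite first moments, distribution function $F$ and marginal distribution functions $F_i$. Let $X_i\subset\mathbb R^{n_i}$, $i=0,\dots,s$, be nonempty compact convex sets, let $X=X_0\times\dots\times X_s$, and let $g_0$ be a continuous function on $X\times\mathbb R^s$.

The decision $x_i\in X_i$ is taken after $\xi_1,\dots,\xi_i$ have been observed. A *policy* is therefore a Borel map $\pi:\mathbb R^s\to X$ whose $i$-th component depends only on $z_1,\dots,z_i$. We write $J_F(\pi)=\mathrm E_F\,g_0(\pi(\xi),\xi)$ and study the problem:

Find
$$\varphi(F)=\inf_\pi J_F(\pi). \tag{1.1}$$

If $X_1,\dots,X_s$ are single points, this is the one-stage problem.

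Suppose that $F$ is known only through a sample of size $N$. Let $F_i^N$ be the marginal empirical distribution functions and $\hat F^N$ their product. For independent components, the usual empirical problem is:

Find
$$\varphi(\hat F^N)=\inf_\pi J_{\hat F^N}(\pi). \tag{1.2}$$

Dynamic programming applied to (1.2) gives a policy $\pi^N$. We measure its quality by the *optimality gap*
$$\mathcal R_F(\pi^N)=J_F(\pi^N)-\varphi(F).$$

Kaňková [10] asked how the accuracy of empirical estimates depends on the tails of $F$. She proposed to reduce this question to the one-dimensional marginals by the following inequality, which we recall for product distributions.

**Theorem 1.1.** (Kaňková and Houda [11]) Consider a one-stage problem in which $g_0(x,\cdot)$ is $L$-Lipschitz in the $\mathcal L_1$ norm for every $x$. If $F,G$ are product distributions with finite first moments, then
$$|\varphi(F)-\varphi(G)|\le L\sum_{i=1}^s\int_{\mathbb R}|F_i(z)-G_i(z)|\,dz.$$

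**Remarks.**

1. In [10] the inequality is stated without the product assumption. Some assumption of this kind is necessary: take $g_0=|z_1-z_2|$ and compare two equal uniform variables with two independent ones.
2. For tails of Pareto index $\alpha$, the paper [10] arrives at exponents $\beta<1/2-1/\alpha$ for the optimal value; see also [12]. Optimal solutions are left aside there, as they seem to require a growth condition.
3. Without growth conditions, the general bounds known to us have order $N^{-1/2}$ at best. This applies to multistage problems [20], to inventory control [14] and to the recent heavy-tail results [15, 16]. Sharper conclusions rest on strong convexity of the particular problem [15, 17]. A detailed theory exists for the one-dimensional newsvendor problem [2, 6].

We show that under joint convexity the reduction to marginals works for optimal solutions too, and that it gives the exact order. Let the components be independent, and take the supremum over all programs that are jointly convex and $L$-Lipschitz in $z$. Theorem 3.2 states that
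$$cL\sum_{i=1}^s\omega_N(F_i)\le\sup\mathrm E\,\mathcal R_F(\pi^N)\le CsL\sum_{i=1}^s\omega_N(F_i),$$
where $c,C$ are universal and $\omega_N$ is given by (2.2). The marginals may have atoms, gaps or infinite variance.

The lower bound comes from newsvendor problems. Thus, up to a factor of order $s$, no program in this class is harder than $s$ newsvendor problems. We deduce necessary and sufficient conditions for the rates $o(N^{-1/2})$ and $O(1/N)$. Dependent Pareto distributions are treated separately, for one-stage problems, in Theorem 3.6.

## 2. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

Throughout, $N\ge2$, and all distributions have finite first moments. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|A|$ for Lebesgue measure and set $\operatorname{sgn}0=1$.

For $p,v,w\in[0,1]$ put
$$\langle p\rangle=\min(p,1-p),\qquad h_N(p)=\min\Big(\langle p\rangle,\sqrt{\langle p\rangle/N}\Big),$$
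$$e_p(v,w)=|w-p|-|v-p|-\operatorname{sgn}(v-p)(w-v).$$
The function $h_N$ is 1-Lipschitz. The number $e_p(v,w)$ equals $2|w-p|$ if $\operatorname{sgn}(v-p)\ne\operatorname{sgn}(w-p)$, and it is zero otherwise.

Let $G$ be a one-dimensional distribution function with left-continuous quantile function $Q=G^{-1}$. For $0\le\delta\le\langle p\rangle$ define
$$\Delta_G(p,\delta)=\int_{\mathbb R}\big(\delta-|G(z)-p|\big)_+dz=\int_{p-\delta}^{p+\delta}|Q(u)-Q(p)|\,du. \tag{2.1}$$
The two integrals agree by Fubini's theorem. Define further
$$\omega_N(G)=\sup_{0<p<1}\Delta_G\big(p,h_N(p)\big),\qquad b_N(G)=\sup_{0<p<1}\int_{\mathbb R}\big(\mathrm E|G^N(z)-p|-|G(z)-p|\big)dz, \tag{2.2}$$
where $G^N$ is the empirical distribution function of $N$ independent observations from $G$.

The quantity (2.1) is a second difference of the unnormalized Lorenz curve $p\mapsto\int_0^pQ$. Hence $\omega_N$ is a modulus of smoothness of this curve in the sense of Ditzian and Totik [8]. The integrand in $b_N$ equals $\mathrm E\,e_p(G(z),G^N(z))$.

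For one-dimensional $G,H$ let
$$d(G,H)=\sup\Big\{\Big|\int f\,d(G-H)\Big|:\ f\text{ convex and 1-Lipschitz}\Big\}.$$

We use the following assumptions.

**A.1** $g_0$ is convex on $X\times\mathbb R^s$, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|_1$ for all $x,z,z'$.

**A.2** $\xi^1,\dots,\xi^N$ is an independent random sample corresponding to $F$.

**A.3** The components $\xi_1,\dots,\xi_s$ are independent.

By $\sup_{\mathrm{A.1}}$ we mean the supremum over all $n_i,X_i,g_0$ fulfilling A.1 with given $s$ and $L$.

The *newsvendor cost* with level $p\in(0,1)$ is
$$g_p(x,z)=L\big(|z-x|+(1-2p)x\big),\qquad x,z\in\mathbb R.$$
Its expectation under $G$ has right derivative $2L(G(x)-p)$. Its minimum over $\mathbb R$ is $L\int_0^1\operatorname{sgn}(u-p)G^{-1}(u)\,du$. Sums $\sum_ig_{p_i}(x^{(i)},z_i)$, minimized over a box, are one-stage programs fulfilling A.1.

### 2.1. Stability assertions

Let $G$ be a product distribution. Put $V_s=g_0$ and define, going backwards,
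$$W_i=\min_{x_i\in X_i}V_i\quad(i=s,\dots,0),\qquad V_{i-1}=\int W_i\,dG_i(z_i)\quad(i=s,\dots,1). \tag{2.3}$$
Here $V_i$ is a function of $x_0,\dots,x_i,z_1,\dots,z_i$. Partial minimization and integration preserve continuity, convexity and the Lipschitz constant in $z$. Under A.1, all $V_i$ and $W_i$ therefore have these properties.

A policy is *$G$-greedy* if it attains the minima in (2.3) for every $z\in\mathbb R^s$. By $\pi^N$ we mean any $\hat F^N$-greedy policy that is jointly measurable in $z$ and the sample. Such policies exist by measurable selection. In a one-stage problem, $\pi^N$ is simply an optimal solution of (1.2).

**Lemma 2.1.** Let A.1 be fulfilled, let $G,H$ be product distributions, and let $\pi$ be $G$-greedy. Then $\varphi(G)=W_0$ and
$$J_H(\pi)\le\varphi(G)+L\sum_id(H_i,G_i).$$

P r o o f. Evaluate the functions (2.3) along $(\pi(\xi),\xi)$, where $\xi$ has distribution $H$. Then $V_i=W_i$, so
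$$\mathrm E_HV_i-\mathrm E_HV_{i-1}=\mathrm E_H\int W_i\,d(H_i-G_i)(z_i)\le L\,d(H_i,G_i).$$
Summation gives $J_H(\pi)\le W_0+L\sum_id(H_i,G_i)$. Along an arbitrary policy we have $V_i\ge W_i$, so the same computation with $H=G$ gives $J_G\ge W_0$. Hence $\varphi(G)=W_0$. □

**Proposition 2.2.** Let A.1 and A.3 be fulfilled. There exist probability measures $\kappa_i$ on $[0,1]$ and convex $L$-Lipschitz functions $f_i$ on $\mathbb R$, depending only on the program and on $F$, with the following property. For every product distribution $H$, the remainder
$$D(H):=\varphi(H)-\varphi(F)-\sum_i\int f_i\,d(H_i-F_i)$$
fulfils
$$D(H)\ge-L\sum_i\int_{[0,1]}\int_{\mathbb R}e_p\big(F_i(z),H_i(z)\big)\,dz\,\kappa_i(dp). \tag{2.4}$$

P r o o f. For $y=(y_1,\dots,y_s)\in L^1(0,1)^s$, let $\Phi(y)$ be the value of $\varphi$ at the product of the laws of the $y_i$. In (2.3), write the integral with respect to $G_i$ as $\int_0^1W_i(\dots,y_i(u))\,du$. Backward induction shows that $V_i$ and $W_i$ are jointly convex in $(x,z,y)$, and $L$-Lipschitz in each $y_j$ for the $L^1$ norm.

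Thus $\Phi$ is convex and Lipschitz. At $(F_1^{-1},\dots,F_s^{-1})$ it has a subgradient $(\sigma_1,\dots,\sigma_s)$ with $|\sigma_i|\le L$.

Let $\sigma_i^*$ be the nondecreasing rearrangement of $\sigma_i$. By Ryff's theorem [18], $\sigma_i=\sigma_i^*\circ\tau_i$ almost everywhere for a measure-preserving map $\tau_i$. Apply the subgradient inequality at $y_i=H_i^{-1}\circ\tau_i$, and use the Hardy–Littlewood inequality $\int\sigma_iF_i^{-1}\le\int\sigma_i^*F_i^{-1}$. This gives
$$\varphi(H)\ge\varphi(F)+\sum_i\int_0^1\sigma_i^*\,(H_i^{-1}-F_i^{-1})\,du.$$

There is a probability measure $\kappa_i$ on $[0,1]$ with $\sigma_i^*(u)=L\int\operatorname{sgn}(u-p)\,\kappa_i(dp)$ almost everywhere. Moreover,
$$H_i^{-1}(u)-F_i^{-1}(u)=\int_{\mathbb R}\big(1_{u\le F_i(z)}-1_{u\le H_i(z)}\big)dz,$$
and therefore
$$\int_0^1\operatorname{sgn}(u-p)(H_i^{-1}-F_i^{-1})\,du=\int_{\mathbb R}\big(|F_i-p|-|H_i-p|\big)dz. \tag{2.5}$$

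Let $f_i$ be a primitive of the nondecreasing function $z\mapsto L\int\operatorname{sgn}(F_i(z)-p)\,\kappa_i(dp)$. Then $\int f_i\,d(H_i-F_i)=-\int f_i'(H_i-F_i)\,dz$, and (2.4) follows from the definition of $e_p$. □

The next assertion takes the place of a growth condition. The idea is to write a perturbation of $F$ as a mixture in which $F$ itself has weight at least one half.

**Proposition 2.3.** Let A.1 and A.3 be fulfilled. Let $\Psi_i$ be $M_i$-Lipschitz functions on $[0,1]$ that vanish at $0$ and $1$, with $\sum_iM_i\le1/8$. Put $\tilde F_i=F_i+\Psi_i(F_i)$ and $\lambda_i=2M_i+1/(4s)$. If $G$ is a product distribution and $\pi$ is $G$-greedy, then
$$\tfrac12\mathcal R_F(\pi)\le D(G)+L\sum_i\Big[2d(\tilde F_i,G_i)+\lambda_i\int_{(0,1)}\Delta_{F_i}\Big(p,\frac{2|\Psi_i(p)|}{\lambda_i}\Big)\kappa_i(dp)\Big].$$

P r o o f. The function $\Theta=\Psi_i/\lambda_i$ is $\frac12$-Lipschitz. Hence $2|\Theta(p)|\le\langle p\rangle$, and $H_i=F_i+\Theta(F_i)$ is a distribution function with finite first moment.

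If $p$ lies between $v$ and $v+\Theta(v)$, then
$$|v+\Theta(v)-p|=|\Theta(v)|-|v-p|\le|\Theta(p)|-\tfrac12|v-p|.$$
Consequently,
$$\int e_p(F_i,H_i)\,dz\le\Delta_{F_i}\big(p,2|\Psi_i(p)|/\lambda_i\big). \tag{2.6}$$
The left-hand side vanishes for $p\in\{0,1\}$.

We have $\tilde F_i=(1-\lambda_i)F_i+\lambda_iH_i$. For $S\subset\{1,\dots,s\}$ let $H^S$ be the product distribution with marginals $H_i$ for $i\in S$ and $F_i$ for $i\notin S$. The product $\tilde F$ of the $\tilde F_i$ is the mixture of the $H^S$ with weights
$$w_S=\prod_{i\in S}\lambda_i\prod_{i\notin S}(1-\lambda_i),\qquad w_\emptyset\ge1-\sum_i\lambda_i\ge\tfrac12.$$
Since $J_{H^S}(\pi)\ge\varphi(H^S)$, we get
$$J_{\tilde F}(\pi)\ge\tfrac12\mathcal R_F(\pi)+\sum_Sw_S\,\varphi(H^S).$$

By (2.4), (2.6) and the identity $\sum_{S\ni i}w_S=\lambda_i$, the last sum is at least
$$\varphi(F)+\sum_i\int f_i\,d(\tilde F_i-F_i)-L\sum_i\lambda_i\int_{(0,1)}\Delta_{F_i}\big(p,2|\Psi_i(p)|/\lambda_i\big)\kappa_i(dp).$$
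Replacing $\tilde F_i$ by $G_i$ in the middle term changes it by at most $L\sum_id(\tilde F_i,G_i)$. Finally, Lemma 2.1 gives $J_{\tilde F}(\pi)\le\varphi(G)+L\sum_id(\tilde F_i,G_i)$. □

### 2.2. Empirical estimates

In this subsection $s=1$. We abbreviate $Q=F^{-1}$, $\Delta=\Delta_F$, $h=h_N$ and $\omega=\omega_N(F)$.

**Lemma 2.4.** We have
$$\int_{\{\langle F\rangle\le1/N\}}\langle F\rangle\,dz\le2\omega. \tag{2.7}$$
For $0<p<1$ and $0\le\delta\le\langle p\rangle$ we have
$$\Delta(p,\delta)\le\Big(2+\frac{12N\delta^2}{\langle p\rangle}\Big)\omega. \tag{2.8}$$

P r o o f. The integral in (2.7) is at most $\Delta(1/N,1/N)+\Delta(1-1/N,1/N)\le2\omega$.

Let $\langle v\rangle>1/N$. If $|q-v|\le h(v)/4$, then $h(q)-|v-q|\ge h(v)/2$. Hence
$$\langle v\rangle=Nh(v)^2\le4N\int_{|q-v|\le h(v)/4}\big(h(q)-|v-q|\big)_+dq. \tag{2.9}$$

In proving (2.8) we may suppose $\delta>h(p)$. Put $v=F(z)$, and note that $(\delta-|v-p|)_+\le\delta\langle v\rangle/\langle p\rangle$. By (2.7), the points with $\langle v\rangle\le1/N$ contribute at most $2\omega$ to $\Delta(p,\delta)$.

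For the other points with $|v-p|\le\delta$ we have $h(v)\le2\delta$. Thus only $|q-p|\le3\delta/2$ occurs in (2.9). Integrating first in $z$, we bound the contribution of these points by $(\delta/\langle p\rangle)\cdot4N\cdot3\delta\cdot\omega$. □

The empirical distribution may be singular with respect to $F$. We now show that, as far as convex functions can tell, it is close to a distribution of the form required in Proposition 2.3.

Write the sample as $Q(U_1),\dots,Q(U_N)$ with independent uniform $U_j$, and put
$$Y_0=\int_{\{\langle F\rangle\le1/N\}}|F^N-F|\,dz.$$
Since $\mathrm E|F^N-F|\le2\langle F\rangle$, inequality (2.7) gives $\mathrm EY_0\le4\omega$.

**Lemma 2.5.** Let $T\ge1$. There exist random variables $M,Y\ge0$ and a random $M$-Lipschitz function $\Psi$ on $[0,1]$, vanishing at $0$ and $1$, such that
$$\mathrm EM^4\le CT^{-2},\qquad\mathrm E\Psi(p)^4\le C\big(\langle p\rangle/N\big)^2\ \ \text{for all }p,\qquad\mathrm EY^2\le CT\omega^2,$$
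and
$$d\big(F+\Psi(F),F^N\big)\le Y_0+Y\qquad\text{on }\{M\le1\}.$$

P r o o f. *Step 1: the tails.* For $a\le1/2$ put
$$R(a)=\int_{\{1/N<\langle F\rangle\le a\}}|F^N-F|\,dz.$$
For $1/N\le t\le1/2$, inequality (2.8) gives
$$|\{t/2\le\langle F\rangle\le t\}|\le\frac2t\big(\Delta(t,t)+\Delta(1-t,t)\big)\le56N\omega.$$
On this set $\mathrm E(F^N-F)^2\le t/N$. Minkowski's inequality and summation over $t=2^{-j}a$ yield
$$\mathrm ER(a)^2\le CNa\,\omega^2. \tag{2.10}$$

If $T>N/4$, we take $\Psi=0$, $M=0$ and $Y=R(1/2)$. From now on $T\le N/4$.

*Step 2: construction.* Let $m=\lfloor\sqrt{N/T}\rfloor\ge2$. The points $k^2/(2m^2)$ and $1-k^2/(2m^2)$, $k=0,\dots,m$, divide $(0,1)$ into consecutive intervals $B_1,\dots,B_{2m}$ of lengths $l_k$. Adjacent lengths differ by a factor of at most 3. Also $Nl_1\le2T$, and $Nl_k\ge Tk/2$ for $k\le m$.

Let $\mu_k$ be the mean of $Q$ over $B_k$. For $u\in B_k$ with $1<k<2m$ we have $\mu_{k-1}\le Q(u)\le\mu_{k+1}$. Define $\theta(u)\in[0,1]$ by
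$$Q(u)=\theta(u)\mu_{k-1}+(1-\theta(u))\mu_{k+1},$$
taking $\theta=1/2$ if the two means coincide. Put
$$K(u,\cdot)=\theta(u)\frac{1_{B_{k-1}}}{l_{k-1}}+(1-\theta(u))\frac{1_{B_{k+1}}}{l_{k+1}}.$$
For $u\in B_k$ with $k\in\{1,2m\}$ put $K(u,\cdot)=1_{B_k}/l_k$.

Let $\nu$ be the empirical measure of the $U_j$ minus Lebesgue measure on $(0,1)$. Define
$$\Psi(p)=\int_0^p\!\int K(u,v)\,\nu(du)\,dv,\qquad M=7\max_k\sup_{I\subset B_k}\frac{|\nu(I)|}{l_k},$$
where $I$ runs over intervals. Clearly $\Psi(0)=\Psi(1)=0$.

If a function $\varepsilon\ge0$ on $B_k$ has intervals as its upper level sets, integration over the levels gives
$$\Big|\int_{B_k}\varepsilon\,d\nu\Big|\le\frac M7\,l_k\sup_{B_k}\varepsilon. \tag{2.11}$$
The function $\theta$ is monotone on each cell. Hence (2.11) implies $|\Psi'|\le M$.

*Step 3: moments of $M$ and $\Psi$.* Let $N_k$ be the number of the $U_j$ in $B_k$. Then
$$N\sup_{I\subset B_k}|\nu(I)|\le|N_k-Nl_k|+2N_kS_k,$$
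where $S_k$ is the Kolmogorov distance between the empirical distribution of these $N_k$ points and the uniform distribution on $B_k$.

The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that $P(S_k>t\mid N_k)\le Ce^{-2N_kt^2}$. It gives $\mathrm E(N_kS_k)^4\le C\,\mathrm EN_k^2$. Since $Nl_k\ge1/2$, both terms above have fourth moment at most $C(Nl_k)^2$. Thus
$$\mathrm EM^4\le C\sum_k(Nl_k)^{-2}\le CT^{-2}.$$

Let $p\le1/2$; the other case is symmetric. The variable $\Psi(p)$ is the centred average of $N$ independent copies of $\zeta=\int_0^pK(U_1,v)\,dv$. We have $\int_0^1K(u,v)\,du\le7$ and $K\le1/l_1\le2N$. Therefore $\mathrm E\zeta\le7p$ and $0\le\zeta\le\min(1,2Np)$, and
$$\mathrm E\Psi(p)^4\le C\big(N^{-3}\mathrm E\zeta^4+N^{-2}(\mathrm E\zeta^2)^2\big)\le Cp^2/N^2.$$

*Step 4: the distance.* If $M\le1$, then $\tilde F=F+\Psi(F)$ is the law of $Q$ under the density $1+\Psi'$. For a convex 1-Lipschitz function $f$ it follows that
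$$\int f\,d(\tilde F-F^N)=\int\varepsilon\,d\nu,\qquad\varepsilon(u)=\int K(u,v)f(Q(v))\,dv-f(Q(u)).$$

Consider first $1<k<2m$. Let $I_k=B_{k-1}\cup B_k\cup B_{k+1}$. Let $o_k$ be the oscillation of $f'\circ Q$ on $I_k$, where $f'$ is the right derivative. The $I_k$ form three families of disjoint intervals, so $\sum_ko_k\le6$.

For $u\in B_k$ we have $\int K(u,v)Q(v)\,dv=Q(u)$. Convexity gives
$$0\le\varepsilon(u)\le\int K(u,v)\big(f'(Q(v))-f'(Q(u))\big)\big(Q(v)-Q(u)\big)dv\le o_k(\mu_{k+1}-\mu_{k-1}).$$

Let $p$ be the midpoint and $\delta$ the half-length of $I_k$. For $k\le m$,
$$\delta\le\frac{3(2k-1)}{4m^2},\qquad\frac{(2k-1)^2}{8m^2}\le p\le\frac12.$$
Hence $N\delta^2/\langle p\rangle\le18T$. By symmetry the same bound holds for $k>m$. From (2.1) and (2.8),
$$l_k(\mu_{k+1}-\mu_{k-1})\le3\int_{I_k}|Q-Q(p)|\,du\le CT\omega.$$
On $B_k$ the function $\varepsilon$ is a concave function of $Q(u)$, so (2.11) applies. The inner cells together contribute at most $CMT\omega$ to $|\int\varepsilon\,d\nu|$.

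For the first cell, put $q=Q(l_1)$ and let $\bar f$ be the mean of $f\circ Q$ over $B_1$. Then
$$\varepsilon1_{B_1}=(\bar f-f(q))1_{B_1}+\big[f(q)-f(\min(Q,q))\big].$$
The $\nu$-integral of the first term is at most $M\Delta(l_1,l_1)\le CMT\omega$ in absolute value. That of the second is at most $\int_{\{F\le l_1\}}|F^N-F|\,dz$ in absolute value. The last cell is treated in the same way.

We may therefore take $Y=CMT\omega+R(l_1)$. Step 3 and (2.10) give $\mathrm EY^2\le CT\omega^2$. □

For lower bounds we need the following fact. Let $N\bar v$ be binomial with parameters $N$ and $v$, and put
$$\chi_p(v)=\mathrm E\Big[\min(|v-p|,|\bar v-p|)\,1_{(v-p)(\bar v-p)<0}\Big].$$

**Lemma 2.6.** We have $\displaystyle\sup_{0<p<1}\int\chi_p(F(z))\,dz\ge c\,\omega$.

P r o o f. It suffices to bound each function $t_q(v)=(h(q)-|v-q|)_+$ by a universal multiple of a sum of at most four functions $\chi_p$. By symmetry let $q\le1/2$. Let $K_0\ge16$ be a large universal constant.

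Suppose $Nq\ge K_0$. Take $p=q+2h(q)$ and let $|v-q|\le h(q)$. Then $p-v\ge h(q)$ and $v(1-v)\ge q/4$. In particular, $4h(q)$ is at most eight standard deviations of $\bar v$. If $K_0$ is large enough, the Berry–Esseen theorem gives $P(\bar v\ge v+4h(q))\ge c$. Hence $\chi_p(v)\ge c\,h(q)$.

Suppose $Nq<K_0$. Then $t_q(v)\le\langle v\rangle1_{\langle v\rangle\le2K_0/N}$.

- If $v\le1/(4N)$, take $p=1/(2N)$. Since $P(\bar v\ge1/N)\ge Nv/2$, we get $\chi_p(v)\ge v/8$.
- If $1/(4N)<v\le\min(1/2,2K_0/N)$, take $p=1/(8N)$. Since $P(\bar v=0)\ge4^{-2K_0}$, we get $\chi_p(v)\ge cv$.

The two reflected values of $p$ serve for $v>1/2$. □

### 2.3. Multivariate Pareto distributions

**Definition 2.7.** Let $\rho(z)=1+\|z\|_1$. A distribution on $\mathbb R^k$ is of *Pareto type $\alpha$* if its density lies between two positive multiples of $\rho^{-(k+\alpha)}$ on a convex set $Z$ and vanishes outside $Z$.

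Examples are the multivariate Student distributions and the multivariate Pareto distributions of the first kind. The latter have density proportional to $(\sum_iz_i/\theta_i-k+1)^{-(k+\alpha)}$ for $z_i\ge\theta_i>0$. The case $k=2$ is discussed in [10].

We use the following case of the Borell–Brascamp–Lieb inequality [4, 5]. Let $b>k$, and let $A_0,A_1,A$ be positive measurable functions on $Z$ with $A(\frac{y+z}2)\le\frac12(A_0(y)+A_1(z))$ for all $y,z\in Z$. Then
$$\int_ZA^{-b}\ge\min\Big(\int_ZA_0^{-b},\int_ZA_1^{-b}\Big). \tag{2.12}$$

Weighted variance bounds were derived from such inequalities by Bobkov and Ledoux [3]. Related arguments give strong convexity in optimal transport [7, 13].

**Lemma 2.8.** Let $F$ be of Pareto type $\alpha>1$ on $\mathbb R^k$. Let $u_0,u_1,u$ be $L$-Lipschitz in the $\mathcal L_1$ norm, with $u(\frac{y+z}2)\le\frac12(u_0(y)+u_1(z))$ for all $y,z$. Then, with a constant $C_F$ depending only on $F$,
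$$\inf_{a\in\mathbb R}\int\frac{(u_1-u_0-a)^2}{\rho}\,dF\le C_FL\int\gamma\,dF,\qquad\gamma=\frac{u_0+u_1}2-u.$$

P r o o f. Put $b=k+\alpha-1>k$. The functions $A_j=\rho+(u_j-u_j(0))/(4L)$ lie between $\frac34\rho$ and $\frac54\rho$. Add a constant $a_0\ge0$ to one of them so that $\int_ZA_0^{-b}=\int_ZA_1^{-b}$. Then
$$\int_Z(\tfrac34\rho+a_0)^{-b}\ge\int_Z(\tfrac54\rho)^{-b},$$
so $a_0\le C_F$. Thus $\frac34\rho\le A_j\le C_F\rho$.

Let $\bar A=(A_0+A_1)/2$ and $A=\max(\bar A-\gamma/(4L),\frac34\rho)$. Since $\rho$ is convex, these functions fulfil the hypothesis of (2.12). Hence
$$\int_Z\Big(\frac{A_0^{-b}+A_1^{-b}}2-\bar A^{-b}\Big)\le\int_Z\big(A^{-b}-\bar A^{-b}\big).$$
By Taylor's formula, the left integrand is at least $C_F^{-1}(A_1-A_0)^2\rho^{-b-2}$. The right integrand is at most $C_FL^{-1}\gamma\rho^{-b-1}$. It remains to note that $4L(A_1-A_0)=u_1-u_0-a$ for a constant $a$, and that $b+1=k+\alpha$. □

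## 3. MAIN RESULTS

### 3.1. Optimal value

**Theorem 3.1.** Let A.2 and A.3 be fulfilled. Then
$$\sup_{\mathrm{A.1}}\big[\varphi(F)-\mathrm E\varphi(\hat F^N)\big]=L\sum_{i=1}^sb_N(F_i). \tag{3.1}$$
Moreover, for every program fulfilling A.1,
$$\varphi(\hat F^N)-\varphi(F)=\frac1N\sum_{j=1}^N\sum_{i=1}^s\big(f_i(\xi_i^j)-\mathrm Ef_i(\xi_i)\big)+D_N, \tag{3.2}$$
where the $f_i$ are the functions of Proposition 2.2, $\mathrm ED_N\le0$, and $\mathrm E|D_N|\le2L\sum_ib_N(F_i)$.

P r o o f. Put $D_N=D(\hat F^N)$. By A.3, $\mathrm EJ_{\hat F^N}(\pi)=J_F(\pi)$ for every fixed policy. Hence
$$\mathrm ED_N=\mathrm E\varphi(\hat F^N)-\varphi(F)\le0.$$
The measures $\kappa_i$ are not random, so (2.4) gives $\mathrm E(D_N)_-\le L\sum_ib_N(F_i)$. This proves the assertions about $D_N$ and the inequality "$\le$" in (3.1).

Conversely, consider $g_p$ minimized over $\mathbb R$. By (2.5), its bias is $L$ times the integral in the definition of $b_N$. By monotone convergence, this is the limit of the biases on $[-r,r]$ as $r\to\infty$. Sums of $s$ such problems give "$\ge$". □

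### 3.2. Convergence rate of the optimality gap

**Theorem 3.2.** Let A.2 and A.3 be fulfilled. For every $N\ge2$ and every choice of the greedy policies $\pi^N$,
$$cL\sum_{i=1}^s\omega_N(F_i)\le\sup_{\mathrm{A.1}}\mathrm E\,\mathcal R_F(\pi^N)\le CsL\sum_{i=1}^s\omega_N(F_i). \tag{3.3}$$
Furthermore, $c\,\omega_N(F_i)\le b_N(F_i)\le C\omega_N(F_i)$.

P r o o f. *Upper bound.* Write $\omega_i=\omega_N(F_i)$. For $k=0,1,\dots$, apply Lemma 2.5 to each component with $T=2^ks^2$. Denote the resulting objects by $M_{i,k},\Psi_{i,k},Y_{i,k}$. Denote by $Y_i^0$ the variable $Y_0$ of the $i$-th component; it does not depend on $k$.

Let $E_k=\{\sum_iM_{i,k}\le1/8\}$. The inequalities of Markov and Minkowski give
$$P(E_k^c)\le Cs^4(2^ks^2)^{-2}=C4^{-k}.$$
Put
$$Z_{i,k}=\int_{(0,1)}\frac{N\Psi_{i,k}(p)^2}{\langle p\rangle}\,\kappa_i(dp).$$
Since $\kappa_i$ is not random, Jensen's inequality and Lemma 2.5 give $\mathrm EZ_{i,k}^2\le C$.

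On $E_k$ we apply Proposition 2.3 with $G=\hat F^N$. There $1/(4s)\le\lambda_i\le1/2$. Using (2.8) and Lemma 2.5, we obtain
$$\tfrac12\mathcal R_F(\pi^N)-D_N\le2L\sum_iY_i^0+\Gamma_k,$$
where
$$\Gamma_k=L\sum_i\big[2Y_{i,k}+\omega_i(1+192\,sZ_{i,k})\big],\qquad(\mathrm E\Gamma_k^2)^{1/2}\le C2^{k/2}sL\sum_i\omega_i.$$

Almost surely some $E_k$ occurs, and we use the first such $k$. If it is positive, then $E_{k-1}$ has failed. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\tfrac12\mathrm E\mathcal R_F(\pi^N)-\mathrm ED_N&\le8L\sum_i\omega_i+\mathrm E\Gamma_0+\sum_{k\ge1}P(E_{k-1}^c)^{1/2}(\mathrm E\Gamma_k^2)^{1/2}\\&\le CsL\sum_i\omega_i.\end{aligned}$$
Both terms on the left are nonnegative. The bound on the first is the upper bound in (3.3). The bound on the second, taken with $s=1$ and combined with (3.1), gives $b_N\le C\omega_N$.

*Lower bound.* Consider $g_p$ on $[-r,r]$ with the $i$-th component. Let $x^*$ be a true minimizer and $x^N$ an empirical one. The optimality gap is $2L$ times the integral of $|F_i-p|$ between $x^*$ and $x^N$.

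Every $z\in(-r,r)$ with $(F_i(z)-p)(F_i^N(z)-p)<0$ lies between these two points. The expected gap is therefore at least $2L\int_{-r}^r\chi_p(F_i(z))\,dz$. Now let $r\to\infty$, use Lemma 2.6, and add the $s$ problems.

Finally, $\mathrm Ee_p(v,\bar v)\ge2\chi_p(v)$, so Lemma 2.6 also gives $b_N\ge c\,\omega_N$. □

**Remark.** The equivalence of $b_N$ and $\omega_N$ is analogous to Totik's two-sided estimate for Bernstein polynomials [21].

**Corollary 3.3.** Let A.2 and A.3 be fulfilled, and let $r_N=\sup_{\mathrm{A.1}}\mathrm E\mathcal R_F(\pi^N)$.

1. $r_N=o(N^{-1/2})$ if and only if, for every $i$, the support of $F_i$ is an interval and $t^2P(|\xi_i|>t)\to0$ as $t\to\infty$.

2. Suppose that each $Q_i=F_i^{-1}$ is locally Lipschitz on $(0,1)$ and that, for a constant $A$,
$$Q_i'(v)\le A\langle v\rangle^{-1-1/\alpha_i}\quad\text{a.e.},\qquad1<\alpha_i\le\infty. \tag{3.4}$$
Then $r_N=O(N^{-(1-1/\alpha)})$, where $\alpha=\min_i\alpha_i$. For Pareto marginals with indices $\alpha_i>1$, this is the exact order of $r_N$.

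3. $r_N=O(1/N)$ if and only if the hypothesis of assertion 2 holds with all $\alpha_i=\infty$.

P r o o f. By (3.3) it suffices to examine $\omega_N$ for one marginal. We write $F,Q$ for this marginal and its quantile function, and $h=h_N(p)$.

1\. The stated condition means that $Q$ is continuous on $(0,1)$ and that $\langle v\rangle^{1/2}Q(v)\to0$ as $\langle v\rangle\to0$. Suppose this holds.

Let $\langle p\rangle\le4/N$. Since $Q(p)$ is a median of $Q$ on $[p-h,p+h]$,
$$\Delta_F(p,h)\le\int_{\{\langle u\rangle\le8/N\}}|Q|\,du=o(N^{-1/2}).$$
Let $\langle p\rangle\ge4/N$. Then $h\le\langle p\rangle/2$ and
$$\sqrt N\,\Delta_F(p,h)\le\langle p\rangle^{1/2}\big(Q(p+h)-Q(p-h)\big).$$
The right-hand side tends to zero uniformly in such $p$.

Conversely, let $\omega_N=o(N^{-1/2})$. A jump of $Q$ of size $a$ at $p$ would give $\omega_N\ge a\,h_N(p)$, so $Q$ is continuous. Also
$$Q(1/N)-Q(1/(2N))\le2N\omega_N=o(\sqrt N).$$
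Summation over $N=2^j$ gives $Q(v)=o(v^{-1/2})$ as $v\to0$. The other tail is treated in the same way.

2\. Here $\Delta_F(p,h)=\int(h-|v-p|)_+Q'(v)\,dv$. For $\langle p\rangle\le4/N$ this is at most $2A\int_0^{8/N}v^{-1/\alpha_i}dv$. For $\langle p\rangle\ge4/N$ it is at most
$$4Ah^2\langle p\rangle^{-1-1/\alpha_i}\le4AN^{-1+1/\alpha_i}.$$
A Pareto distribution has $Q(v)=\theta(1-v)^{-1/\alpha_i}$. It fulfils (3.4), and
$$\omega_N\ge\int_{1-1/N}^1(1-v)Q'(v)\,dv=\frac\theta{\alpha_i-1}N^{-1+1/\alpha_i}.$$

3\. Sufficiency is contained in assertion 2. Suppose that $N\omega_N\le A$ for all $N$, and let $0<a<b<1$. Integrate (2.9), with $v=F(z)$, over $\{a\le F\le b\}$, and let $N\to\infty$. We get
$$\int_{\{a\le F\le b\}}\langle F\rangle\,dz\le4A(b-a).$$
Since $Q(b)-Q(a)=|\{a\le F<b\}|$, the function $Q$ is locally Lipschitz and $Q'(v)\le4A/\langle v\rangle$. □

**Corollary 3.4.** Let A.1, A.2 and A.3 be fulfilled. Let every $F_i$ have finite variance and an interval as its support. Then $\sqrt N(\varphi(\hat F^N)-\varphi(F))$ converges in distribution to a centred normal law with variance $\sum_i\operatorname{Var}f_i(\xi_i)$.

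P r o o f. By Theorems 3.1 and 3.2 and Corollary 3.3, $\sqrt N\,\mathrm E|D_N|\to0$. Apply the central limit theorem to (3.2). □

The classical normal limit [19] assumes a unique optimal solution. No uniqueness is needed here.

Next we show that no other estimate attains a better exponent uniformly near $F$. Let $\mathcal U(F)$ consist of the product distributions $G$ with $\frac12\le dG_i/dF_i\le\frac32$ for all $i$. Put
$$\omega_N^\circ(F_i)=\sup_{0<p<1}\Delta_{F_i}\big(p,h_N(p)/8\big).$$

**Theorem 3.5.** Let A.3 be fulfilled. For each $N\ge2$ there is a one-stage program fulfilling A.1 such that every decision $x^N$ computed from $N$ independent observations satisfies
$$\sup_{G\in\mathcal U(F)}\mathrm E_G\,\mathcal R_G(x^N)\ge cL\sum_i\omega_N^\circ(F_i).$$
If $\beta>0$ and $\omega_N^\circ(F_i)=O(N^{-\beta})$, then also $\omega_N(F_i)=O(N^{-\beta})$.

P r o o f. Components with $\omega_N^\circ(F_i)=0$ can be ignored. For any other $i$, choose $p$ and $h=h_N(p)/8$ with $\Delta_{F_i}(p,h)\ge\omega_N^\circ(F_i)/2$. The bounded interval $I=\{|F_i-p|<h\}$ then fulfils $h|I|\ge\omega_N^\circ(F_i)/2$.

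Let $\Psi$ be linear on $[0,p]$ and on $[p,1]$, with $\Psi(0)=\Psi(1)=0$ and $\Psi(p)=3h$. It is $\frac38$-Lipschitz. Put $F_i^\pm=F_i\pm\Psi(F_i)$. On $I$ we have $F_i^+\ge p+h$ and $F_i^-\le p-h$.

Consider $g_p$ on the closure of $I$. For every decision, the optimality gaps under $F_i^+$ and $F_i^-$ add up to at least $2Lh|I|$.

The $\chi^2$-divergence of $F_i^\pm$ from $F_i$ is at most $9h^2/(p(1-p))\le9/(32N)$. Hence the total variation distance between the laws of the two samples is at most $(e^{9/32}-1)^{1/2}<0.6$.

Add the $s$ problems, and choose the signs independently and uniformly. The observations of the other components are independent of the $i$-th sign and of the $i$-th sample. So the $i$-th problem contributes at least $0.4Lh|I|$ to the average gap. This proves the first assertion.

For the second, note that
$$|\{|F_i-q|\le h_N(q)/16\}|\le16\,\omega_N^\circ(F_i)/h_N(q).$$
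If $\langle p\rangle\ge4/N$, a bounded number of such windows, of comparable widths, covers $[p-h_N(p),p+h_N(p)]$. Hence $\Delta_{F_i}(p,h_N(p))\le C\omega_N^\circ(F_i)$.

For $a\le1/2$, the same covering with sample size $\lfloor1/a\rfloor$ gives
$$a\,|\{a/2\le\langle F_i\rangle\le a\}|\le C\omega^\circ_{\lfloor1/a\rfloor}(F_i)=O(a^\beta).$$
If $\langle p\rangle\le4/N$ and $N\ge16$, we have $\Delta_{F_i}(p,h_N(p))\le\int_{\{\langle F_i\rangle\le8/N\}}\langle F_i\rangle\,dz$. Summation over $a=2^{-j}\cdot8/N$ bounds this by $O(N^{-\beta})$. □

### 3.3. Dependent components

Finally we turn to the estimate used in [10], in which $F$ is replaced by the ordinary empirical measure $P_N$ of the sample.

**Theorem 3.6.** Consider a one-stage problem with $X\subset\mathbb R^n$, and let A.1 and A.2 be fulfilled. Suppose that

1. $g_0(\cdot,z)$ is $L'$-Lipschitz on $X$ for every $z$,
2. $\xi$ consists of one or more independent blocks, each of Pareto type, and the smallest index is $\alpha>1$,
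3. $\eta:=\dfrac nN\log\Big(2+\dfrac{2NL'\operatorname{diam}X}{L}\Big)\le1$.

Then every measurable minimizer $x^N$ of $\int g_0(x,\cdot)\,dP_N$ over $X$ fulfils
$$\mathrm E\,\mathcal R_F(x^N)\le C_FL\,\eta^{1-1/\alpha},$$
where $C_F$ depends only on $F$.

P r o o f. Let $x^*$ be optimal for $F$, and put $u_x=g_0(x,\cdot)-g_0(x^*,\cdot)$. The function
$$\gamma_x=\tfrac12g_0(x,\cdot)+\tfrac12g_0(x^*,\cdot)-g_0\big(\tfrac{x+x^*}2,\cdot\big)$$
is nonnegative, and $\int\gamma_x\,dF\le\frac12\mathcal R_F(x)$.

Choose $r_0$ so that $\{\rho\le r_0\}$ has probability at least $1/2$ in each block. Put $r=r_0+\eta^{-1/\alpha}$. Whenever a block of an observation has $\rho>r$, replace it by an independent draw conditioned on $\rho\le r$. The result is an independent sample from a distribution $F'$, with empirical measure $P_N'$. The mean $\mathcal L_1$ displacement of an observation is at most $C_Fr^{1-\alpha}$. Hence
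$$\mathrm E\sup_x\Big|\int u_x\,d(F-P_N)-\int u_x\,d(F'-P_N')\Big|\le C_FLr^{1-\alpha}. \tag{3.5}$$

Conditioning at most doubles the density of each block. Apply Lemma 2.8 in each block, with the other blocks fixed, and then the Efron–Stein inequality. This gives
$$\operatorname{Var}_{F'}u_x\le C_FLr\int\gamma_x\,dF\le C_FLr\,\mathcal R_F(x).$$
This is a Bernstein condition in the sense of [1], and the rest of the argument is standard.

The oscillation of $u_x$ on the support of $F'$ is at most $4sLr$. By Bernstein's inequality, for each fixed $x$ and with probability at least $1-e^{-t}$,
$$\int u_x\,d(F'-P_N')\le\tfrac12\mathcal R_F(x)+C_FLr\,t/N.$$
Take an $L/(NL')$-net of $X$ with at most $e^{N\eta}$ points. A union bound, integration in $t$ and hypothesis 1 give
$$\mathrm E\sup_x\Big[\int u_x\,d(F'-P_N')-\tfrac12\mathcal R_F(x)\Big]\le C_FLr\eta. \tag{3.6}$$

Since $\int u_{x^N}\,dP_N\le0$, we have $\mathcal R_F(x^N)\le\int u_{x^N}\,d(F-P_N)$. By (3.5) and (3.6),
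$$\tfrac12\mathrm E\mathcal R_F(x^N)\le C_FL(r\eta+r^{1-\alpha})\le C_FL\eta^{1-1/\alpha}.\qquad\square$$

## 4. APPLICATION TO RECOURSE AND INVENTORY PROBLEMS

Consider first the two-stage linear program with random right-hand side:

Find
$$\min_{x\in X}\Big\{a^\top x+\mathrm E_F\min\{q^\top y:\ Wy=\xi-Bx,\ y\ge0\}\Big\}. \tag{4.1}$$

Assume complete recourse and dual feasibility. The inner minimum then equals $\max\{\lambda^\top(\xi-Bx):W^\top\lambda\le q\}$, and the dual feasible set is bounded. Thus A.1 holds, with $L$ the largest value of $\|\lambda\|_\infty$ on that set. Theorem 3.2 applies to independent right-hand sides, and Theorem 3.6 to multivariate Pareto ones. Degeneracy of (4.1) does not affect either bound.

Next consider $k$ products and $\tau$ periods. At the start of period $t$ an order vector $o_t$ is chosen from a compact convex set, which may express joint capacity constraints. A demand vector $D_t$ is then observed, and unmet demand is backlogged. The problem is:

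Find
$$\inf\ \mathrm E\sum_{t=1}^\tau\Big[c_t(o_t)+H_t\Big(\sum_{j\le t}(o_j-D_j)\Big)\Big]. \tag{4.2}$$

Let the $c_t$ be convex and continuous, and let the $H_t$ be convex and $L_0$-Lipschitz in the $\mathcal L_1$ norm. Then A.1 holds with $s=k\tau$ and $L=\tau L_0$.

If the demands are independent and fulfil (3.4) with a common $\alpha>1$, the empirical dynamic programming policy satisfies
$$\mathrm E\,\mathcal R_F(\pi^N)\le C_\alpha\,A\,k^2\tau^3L_0\,N^{-(1-1/\alpha)},$$
where $C_\alpha$ depends only on $\alpha$. An expected gap $\varepsilon$ is therefore reached with a sample size of order $\varepsilon^{-\alpha/(\alpha-1)}$.

**Examples.**

1. For Pareto demands with $\alpha=3$ the bound has order $N^{-2/3}$. For $\alpha=4$ it has order $N^{-3/4}$.
2. Exponential and uniform demands fulfil (3.4) with $\alpha=\infty$ and give the order $1/N$.

## 5. DISCUSSION

For jointly convex programs that are Lipschitz in a random element with independent components, the marginal distributions determine the worst-case accuracy of empirical solutions. The optimality gap and the bias are second-order quantities. They continue to improve with lighter tails after the variance has become finite, although the optimal value in general fluctuates at order $N^{-1/2}$.

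Neither structural assumption of Theorem 3.2 can be dropped.

- **Joint convexity.** Let $g_0=x(z-N^{-1/2})$ with $|x|\le1$, and let $\xi$ be standard normal. The expected gap has order $N^{-1/2}$, whereas $\omega_N=O(1/N)$. In particular, the bilinear portfolio problems of [10] are not covered.
- **Independence.** Let $\xi_1$ be uniform on $(0,1)$ and $\xi_2=\xi_1+\frac12\pmod1$. Both marginals are uniform, but $\xi_2-\xi_1$ takes only two values. Newsvendor problems for this difference, solved with the ordinary empirical measure, have worst gap of order $N^{-1/2}$.

The identity (3.1) is exact in every dimension. We do not know the correct dependence on $s$ in (3.3), and we make no claim of sharpness for the dependence on $n$ or for the logarithm in Theorem 3.6. Feasible sets that depend on $F$, such as those given by probabilistic constraints, have not been treated.
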